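# Necessary and Sufficient Information for Proximal Bridge Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the bridge equations of proximal causal estimation can be solved when the proxies $W$ and $Z$ are imperfect measurements of an unobserved confounder $U$. Meng et al. (2026) bound the error of the treatment bridge by $CR\sqrt{2I(U;W|Z)}$, for a bounded confounder and a Lipschitz inverse propensity. We remove both assumptions and replace the conditional mutual information by a smaller quantity $J$: the information about $U$ in the best fair bit that is generated from $W$ and independent of $Z$. For every law of $(U,W,Z)$, $J$ is the smallest constant for which our bound holds over all propensities. We also bound the error by three classical measures of the advantage of $W$ over $Z$, with exponents $1/2$, $1/3$ and $1/4$, and we prove that all three exponents and constants are optimal. In an example with $n$ binary measurements, the earlier bound is at least of order $n^{-1/2}$, while ours decays faster than exponentially.

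## 1 INTRODUCTION

### 1.1 Proximal Methods & Proxy Quality

Observational studies rarely record every variable that drives both treatment and outcome. Proximal causal estimation compensates for a missing confounder $U$ with a treatment control $Z$ and an outcome control $W$ (Miao et al., 2018; Cui et al., 2024). Causal effects are then expressed through *bridge functions*, which solve integral equations in observed variables.

With imperfect proxies these equations may have no solution, and one would like to know which property of the proxies determines the best possible fit. Meng et al. (2025, 2026) give a sufficient condition: one proxy should add little information about $U$ to the other. They note that better bridges than the ones they analyze may exist.

Their condition is demanding. A second reading from the same noisy instrument usually adds substantial information to the first. We will see that two such readings nevertheless allow an arbitrarily accurate fit.

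### 1.2 Contributions

We identify the information quantity that governs the approximation error of a bridge. Our results are as follows.

- We bound the treatment-bridge error in terms of a quantity $J\le I(U;W|Z)$, with no smoothness, support or moment assumption. Under the assumptions of Meng et al. (2026), our bound is strictly smaller than theirs whenever theirs is nonzero (Theorem 2).
- We prove a converse for every law of $(U,W,Z)$. No smaller constant can replace $J$, and $J$ determines the worst-case error at a given variance of the inverse propensity up to a factor of $1.18$ (Theorem 3).
- We show that it suffices for $Z$ to be nearly *as good a proxy* as $W$. For three standard meanings of this phrase, we find the optimal exponent and constant (Theorems 5 and 6).
- We extend the results to the outcome bridge, give an explicit bridge with controlled variance, and treat bridges constrained to be at least one.

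### 1.3 Related Work

The closest results, and the best information-theoretic bounds on bridge approximation that we know of, are those of Meng et al. (2025) for the outcome bridge and Meng et al. (2026) for the treatment bridge. Both analyze one posterior-mean bridge, using the technique of Xu and Raginsky (2017). Other recent work concerns learning bridges from samples (Bozkurt et al., 2026; Brahma et al., 2026). Kallus et al. (2021) replace completeness by the assumption that both bridges exist. Existence proofs typically combine completeness with a null-space argument (*e.g.*, Bozkurt et al., 2025). Our Lemma 4 is the standard Hahn–Banach form of that argument.

Our measures come from information theory. The quantity $J$ is a one-bit version of utility under perfect privacy (Calmon et al., 2015; Rassouli and Gündüz, 2021). We also use the weighted output deficiency (Banerjee et al., 2018), the one-way secret key rate (Ahlswede and Csiszár, 1993) and the wiretap secrecy rate (Csiszár and Körner, 1978). These three are known to be at most the conditional mutual information. To our knowledge, their sharp relation to bridge error is new. Our extremal example adds rare confounder values to the classical comparison of erasure and symmetric channels (see Nair, 2010).

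## 2 PROXIMAL BRIDGES

### 2.1 Assumptions

Let $A\in\{0,1\}$ be the treatment, $Y=Y(A)$ the outcome and $X$ the observed confounders. The variable $U$ takes values in a Euclidean space, and $W,Z$ in standard Borel spaces. We adopt the usual proximal conditions:

- $Y(a)\perp\!\!\!\perp A\mid U,X$;
- $W\perp\!\!\!\perp (A,Z)\mid U,X$;
- $Z\perp\!\!\!\perp Y\mid U,X,A$;
- $0<p(A=a|U,X)<1$ almost surely.

Fix $(x,a)$. **Unless marked otherwise, all laws, expectations and informations are conditional on $X=x$ and $A=a$.** In particular, $W\perp\!\!\!\perp Z\mid U$. We write $\mathbb E_x$ for expectation given $X=x$ alone, and logarithms are natural. Let

$$f(U)=\frac1{p(A=a|U,x)},\qquad \sigma_f^2=\operatorname{Var}f(U)\in[0,\infty].$$

The function $f$ is always integrable, since $\mathbb Ef(U)=1/p(A=a|x)$.

### 2.2 Treatment Bridge

A treatment bridge solves $\mathbb E[q(Z)|W]=1/p(A=a|W,x)$ (Cui et al., 2024). The error of a candidate $q$, and the best achievable error, are

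$$\mathcal E(q)=\mathbb E\left|\mathbb E[q(Z)|W]-\frac1{p(A=a|W,x)}\right|,\qquad \mathcal E^*=\inf_{q\text{ bounded}}\mathcal E(q).$$

**Theorem 1 (Meng et al. (2026), Theorem 5)** *If $f$ is $C$-Lipschitz and $\|U\|\le R$ almost surely, then $q(Z)=\mathbb E[f(U)|Z]$ satisfies*

$$\mathcal E(q)\le CR\sqrt{2I(U;W|Z)}.\tag{1}$$

## 3 INFORMATION IN PROXIES

### 3.1 Treatment Bridge Approximation Error

We say that $V$ is *generated from* $W$ if it is a function of $W$ and independent randomness. Define

$$J=J(U;W\backslash Z)=\sup\big\{I(V;U):\ V\text{ is generated from }W,\text{ uniform on }\{\pm1\},\text{ and independent of }Z\big\}.$$

Let $\psi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$ for $|t|\le1$. This even function maps $[0,1]$ increasingly onto $[0,\log2]$, and $\psi^{-1}$ denotes the inverse of that restriction.

**Theorem 2** *We have $J\le I(U;W|Z)$. Let $q^\circ(Z)$ be any integrable function, such as a constant, and put $r(U)=f(U)-\mathbb E[q^\circ(Z)|U]$. For every $\lambda>0$,*

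$$\mathcal E^*\le\frac{J+\mathbb E\log\cosh(\lambda r(U))}{\lambda}<\infty.\tag{2}$$

*If $\sigma_f<\infty$, then $\mathcal E^*\le\sigma_f\sqrt{2J}$. If $|r|\le M$, then $\mathcal E^*\le M\psi^{-1}(J)$. In particular, the assumptions of Theorem 1 give $\sigma_f\le CR$ and*

$$\mathcal E^*\le CR\,\psi^{-1}(J)\le CR\sqrt{2J}\le CR\sqrt{2I(U;W|Z)}.\tag{3}$$

Since $\psi^{-1}(J)<\sqrt{2J}$ for $J>0$, some bounded bridge has error strictly below the bound (1) whenever that bound is nonzero.

For the converse, we fix the law of $(U,W,Z)$ and let the propensity vary. Let $\mathcal F$ be the set of bounded Lipschitz functions with $\inf f>1$. Every $f\in\mathcal F$ occurs together with the given law in some model satisfying Section 2.1, and we write $\mathcal E^*(f)$ for the best error in that model.

**Theorem 3** *For every law with $W\perp\!\!\!\perp Z\mid U$ and every $\lambda>0$,*

$$J=\sup_{f\in\mathcal F,\ c\in\mathbb R}\Big\{\lambda\,\mathcal E^*(f)-\mathbb E\log\cosh\big(\lambda(f(U)-c)\big)\Big\}.\tag{4}$$

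*Moreover,*

$$\sqrt{J/\log2}\ \le\sup_{f\in\mathcal F:\ \sigma_f\le1}\mathcal E^*(f)\ \le\ \sqrt{2J},\tag{5}$$

*and $\mathcal E^*=0$ for all propensities if and only if $J=0$.*

By (4), no other function of the law of $(U,W,Z)$ can improve on $J$ in (2), even at a single law. The two sides of (5) differ by the factor $\sqrt{2\log2}<1.18$.

Appendix B proves both theorems from the next lemma, whose proof is in Appendix A.

**Lemma 4** *Let $\mathcal N$ be the set of functions $s(W)$ with $|s|\le1$ and $\mathbb E[s(W)|Z]=0$. Write $g_s(U)=\mathbb E[s(W)|U]$. Then $\mathbb E[g_s(U)|Z]=0$ for $s\in\mathcal N$, and for $r$ as in Theorem 2,*

$$\mathcal E^*=\sup_{s\in\mathcal N}\mathbb E[r(U)g_s(U)],\qquad J=\sup_{s\in\mathcal N}\mathbb E\,\psi(g_s(U)).\tag{6}$$

**Remark** Bound (2) remains useful when overlap is so poor that $\sigma_f=\infty$. For $1<p\le2$ we have $\log\cosh y\le|y|^p$, and taking $\lambda=J^{1/p}/\|r\|_p$ gives $\mathcal E^*\le2\|r\|_pJ^{1-1/p}$.

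### 3.2 Comparing the Two Proxies

We next bound the error by quantities that compare $W$ and $Z$ as measurements of $U$:

$$\delta=\inf_K\ \mathbb E\,\mathrm{KL}\Big(P_{W|U}\,\Big\|\int K(\cdot|z)\,P_{Z|U}(dz)\Big),$$

$$S=\sup_{V,T}\big[I(V;W|T)-I(V;Z|T)\big],\qquad \Delta=\sup_V\big[I(V;W)-I(V;Z)\big].$$

Here $K$ ranges over Markov kernels, and $(V,T)$ over finite-valued pairs generated from $U$.

The deficiency $\delta$ measures how well $W$ can be simulated from $Z$. The wiretap rate $\Delta$ is the largest advantage of $W$ over $Z$ in predicting a feature $V$ of the confounder. The key rate $S$ allows that feature to differ between subpopulations $T$.

**Theorem 5** *We have $J\le\delta\le I(U;W|Z)$ and $0\le\Delta\le S\le I(U;W|Z)$. If $\sigma_f<\infty$, then*

$$\mathcal E^*\le\sigma_f\min\Big\{(2\delta)^{1/2},\ (2S)^{1/3},\ (2\Delta)^{1/4}\Big\}.\tag{7}$$

*If any of $\delta,S,\Delta$ is zero, then $\mathcal E^*=0$, even when $\sigma_f=\infty$.*

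All three quantities vanish when $W$ and $Z$ have the same conditional law given $U$, however noisy they are. Also, $S=\Delta=0$ whenever $Z$ is *less noisy* than $W$ in the sense of Körner and Marton (1977). Neither case requires completeness.

The cube root and the fourth root in (7) cannot be avoided.

**Theorem 6** *There are models indexed by $\varepsilon\downarrow0$, with four-valued $U$, three-valued $Z$ and binary $W$, that satisfy the assumptions of Theorem 1 with $C=R=1$, and in which each of*

$$\mathcal E^*,\qquad(2\delta)^{1/2},\qquad(2S)^{1/3},\qquad(2\Delta)^{1/4}$$

*equals $(1+o(1))\varepsilon$. Hence no exponent in (7) can be increased and no constant can be decreased, even if $\sigma_f$ is replaced by $CR$.*

The proofs of Theorems 5 and 6 are given in Appendices C and D.

### 3.3 Outcome Bridge Approximation Error

Meng et al. (2025) prove the analogue of (1) for the outcome bridge, with $I(U;Z|W)$ on the right. It improves in the same way, as shown in Appendix B.3.

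**Corollary 7** *Let $Y$ be integrable and $\mathcal E_o^*=\inf_h\mathbb E\big|\mathbb E[h(W)-Y|Z]\big|$, over bounded $h$. Theorems 2 and 5 hold for $\mathcal E_o^*$, with $W$ and $Z$ exchanged and $f(U)$ replaced by $\mathbb E[Y|U]$. If $\mathbb E[Y|U,W]$ is $C$-Lipschitz in $U$ and $\|U\|\le R$, then*

$$\mathcal E_o^*\le CR\,\psi^{-1}\big(J(U;Z\backslash W)\big)\le CR\sqrt{2I(U;Z|W)}.$$

### 3.4 Illustration with Gaussian and Count Proxies

**Gaussian proxies** Suppose that, given $(x,a)$, the confounder is a Gaussian scalar and each proxy equals $U$ plus independent Gaussian noise. With signal-to-noise ratios $\gamma_W,\gamma_Z>0$, we have $I(U;W|Z)=\frac12\log\frac{1+\gamma_W+\gamma_Z}{1+\gamma_Z}$, and therefore

$$e^{-2I(U;W|Z)}+e^{-2I(U;Z|W)}=1+\frac1{1+\gamma_W+\gamma_Z}.$$

The two conditional informations can thus both be small only when both proxies are weak. This limits their use in a doubly robust analysis, which involves both bridges.

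In contrast, $J=0$ in both directions, at all noise levels. Indeed, $\mathbb E[g_s|Z]=0$ says that the signed measure $g_s\,dP_U$ has zero convolution with a Gaussian, which forces $g_s=0$.

**Count proxies** The gap is also large when completeness fails and Theorem 1 applies as stated. Let $Z$ be the score on a test with $n$ binary items.

**Proposition 8** *Let $U$ be uniform on $[0,1]$, $Z|U\sim\mathrm{Binomial}(n,U)$ and $W|U\sim N(U,1)$. For every propensity,*

$$\mathcal E^*\le\frac{\sigma_f}{2^{n+1}\sqrt{(n+1)!}},\qquad\text{whereas}\qquad I(U;W|Z)\ge\frac1{52(n+2)}.$$

The proof is in Appendix E. At $n=10$, the bound (1) is at least $0.056\,CR$, while the best error is at most $10^{-7}\,CR$.

## 4 BRIDGE SPECIFICATION

The infimum $\mathcal E^*$ restricts neither the size nor the sign of the bridge. We address both points here, with proofs in Appendix F.

### 4.1 An Explicit Bridge

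Apply the iteration of Landweber (1951) at the level of the confounder:

$$q_0=\mathbb Ef(U),\qquad q_{k+1}(Z)=q_k(Z)+\mathbb E\big[f(U)-\mathbb E[q_k(Z)|U]\ \big|\ Z\big].$$

The first iterate is the bridge of Theorem 1. No iterate depends on $W$, so the same analysis applies with $Y$ in place of $W$ and bounds the causal bias.

**Theorem 9** *If $\sigma_f<\infty$ and $k\ge1$, then*

$$\operatorname{Var}q_k(Z)\le k\sigma_f^2,\qquad\mathcal E(q_k)\le\sigma_f\big(\sqrt{2\delta}+(2k)^{-1/2}\big).$$

*Suppose also that $|Y|\le1$, and define $\delta_Y$ as $\delta$ with $Y$ in place of $W$. Then*

$$\big|\mathbb E_x[\mathbb I(A=a)q_k(Z)Y]-\mathbb E_xY(a)\big|\le p(A=a|x)\,\sigma_f\big(\sqrt{2\delta_Y}+(2k)^{-1/2}\big).$$

### 4.2 Bridges Bounded Below by One

Treatment bridges are often parameterized as $1+\exp(\cdot)$ (Cui et al., 2024; Meng et al., 2026). Let $\mathcal E_+^*$ be the infimum of $\mathcal E(q)$ over bounded $q\ge1$. This class has its own exact constant,

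$$J_+=\sup\big\{\mathbb E\,\psi(\max\{g_s,0\}):\ |s|\le1,\ \mathbb E[s(W)|Z]\le0\big\}.$$

**Theorem 10** *We have $J_+\le I(U;W|Z)$, and for every $\lambda>0$,*

$$\mathcal E_+^*\le\frac{J_++\mathbb E\log\cosh\big(\lambda(f(U)-1)\big)}{\lambda}.$$

*For every law of $(U,W,Z)$ and every $\lambda$, $J_+$ is the smallest constant for which this holds over all propensities.*

## 5 CONCLUSIONS

The worst-case approximation error of a proximal bridge is governed by $J$, which can be far smaller than the conditional mutual information. For proxy selection, this means that an accurate treatment bridge does not require $W$ to be redundant given $Z$. It is enough for $Z$ to be nearly as good a measurement as $W$, and Theorems 5 and 6 give the sharp cost of a shortfall.

Like the bounds they improve, our results are population statements that involve the unobserved $U$. They concern the fit to the bridge equations, and a good fit alone does not identify a causal effect. Learning bridges that attain these bounds from finite samples is a natural next question.

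---

# Appendix

## A Proof of Lemma 4

### A.1 Standard facts

A *sign* is a $\{\pm1\}$-valued variable. Let $d(t\|u)$ be the KL divergence between signs with means $t$ and $u$, so that $\psi(t)=d(t\|0)$. The series $\psi(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ and the value $\psi(1)=\log2$ give

$$t^2/2\le\psi(t)\le t^2\log2,\tag{8}$$

with the first inequality strict for $t\ne0$. The convex conjugate of $\psi$ is $\log\cosh$, so

$$yt\le\psi(t)+\log\cosh y,\tag{9}$$

with equality at $y=\operatorname{artanh}t$ when $|t|<1$. From $\log(1+u)\le u$,

$$d(t\|u)=\psi(t)-\tfrac{1+t}2\log(1+u)-\tfrac{1-t}2\log(1-u)\ge\psi(t)-tu.\tag{10}$$

We use Pinsker's inequality in the form $(\mathbb E_P\phi-\mathbb E_Q\phi)^2\le2\,\mathrm{KL}(P\|Q)$ for $|\phi|\le1$.

Finally, let $\mathcal M$ be a convex cone in $L^1(P_W)$ containing $0$. The Hahn–Banach theorem gives, for $F\in L^1(P_W)$,

$$\inf_{m\in\mathcal M}\mathbb E|F-m|=\sup\big\{\mathbb E[Fs]:\ |s|\le1,\ \mathbb E[ms]\le0\text{ for all }m\in\mathcal M\big\}.\tag{11}$$

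### A.2 The dual formulas

Since $p(A=a|U,W,x)=1/f(U)$, every bounded $\phi$ satisfies

$$p(A=a|x)\,\mathbb E[f(U)\phi(W)]=\mathbb E_x\phi(W)=p(A=a|x)\,\mathbb E\Big[\frac{\phi(W)}{p(A=a|W,x)}\Big].$$

Hence $1/p(A=a|W,x)=\mathbb E[f(U)|W]$, an identity also used by Meng et al. (2026).

Apply (11) with $F=\mathbb E[f(U)|W]$ and $\mathcal M=\{\mathbb E[q(Z)|W]:q\text{ bounded}\}$. The constraint is that $\mathbb E[q(Z)s(W)]=0$ for all bounded $q$, that is, $s\in\mathcal N$. Therefore

$$\mathcal E^*=\sup_{s\in\mathcal N}\mathbb E[f(U)s(W)]=\sup_{s\in\mathcal N}\mathbb E[fg_s].$$

Conditional independence gives $g_s=\mathbb E[s(W)|U,Z]$, so $\mathbb E[g_s|Z]=0$ for $s\in\mathcal N$. It follows that $\mathbb E\big[g_s\,\mathbb E[q^\circ|U]\big]=\mathbb E[g_sq^\circ(Z)]=0$, and we may replace $f$ by $r$.

A sign $V$ generated from $W$ is described by its conditional mean $s(W)\in[-1,1]$. It is uniform and independent of $Z$ exactly when $s\in\mathcal N$. In that case $I(V;U)=\mathbb E\,d(g_s\|0)=\mathbb E\psi(g_s)$. ∎

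Throughout the remaining proofs, let $v=\sup_{s\in\mathcal N}\mathbb Eg_s^2$. By (6), (8) and Cauchy–Schwarz with $r=f-\mathbb Ef$,

$$J/\log2\le v\le2J,\qquad\mathcal E^*\le\sigma_f\sqrt v\quad\text{if }\sigma_f<\infty.\tag{12}$$

If $v=0$, then (6) gives $\mathcal E^*=0$ for every integrable $f$.

## B Bridge Approximation Details

### B.1 Proof of Theorem 2

Let $V$ be as in the definition of $J$. Independence from $Z$ and data processing give

$$I(V;U)\le I(V;U,Z)=I(V;U|Z)\le I(W;U|Z).$$

For $s\in\mathcal N$, inequality (9) gives $\lambda\mathbb E[rg_s]\le\mathbb E\psi(g_s)+\mathbb E\log\cosh(\lambda r)$. Taking suprema proves (2), which is finite because $\log\cosh y\le|y|$. The variance bound follows from (12).

If $|r|\le M$, then $\mathbb E[rg_s]\le M\,\mathbb E|g_s|$. Jensen's inequality gives $\psi(\mathbb E|g_s|)\le\mathbb E\psi(g_s)\le J$, so $\mathcal E^*\le M\psi^{-1}(J)$.

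Under the assumptions of Theorem 1, $f(U)$ lies in an interval of length $2CR$. Taking $q^\circ$ to be its midpoint gives $|r|\le CR$ and $\sigma_f\le CR$. Now (3) follows from (8). ∎

### B.2 Proof of Theorem 3

We first check that any integrable $f>1$ is compatible with the given law $P$. Draw $U$ from $f\,dP_U/\mathbb Ef$. Given $U$, draw independently $W\sim P_{W|U}$, $Z\sim P_{Z|U}$, and $A=a$ with probability $1/f(U)$. Let the potential outcomes be functions of $U$. The conditions of Section 2.1 hold, and the law of $(U,W,Z)$ given $A=a$ is $P$.

By (2), the supremum in (4) is at most $J$. For the reverse inequality, fix $s\in\mathcal N$ and put

$$\Lambda(y)=\mathbb E[y(U)g_s(U)-\log\cosh y(U)].$$

Let $y_N$ be $\operatorname{artanh}g_s$ clipped to $[-N,N]$. It maximizes the integrand pointwise over $[-N,N]$. The maximized integrand is nonnegative and increases to $\psi(g_s)$, so $\Lambda(y_N)\to\mathbb E\psi(g_s)$.

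The functional $\Lambda$ is continuous on $L^1(P_U)$, in which bounded Lipschitz functions are dense. Hence some bounded Lipschitz $y$ has $\Lambda(y)$ arbitrarily close to $\mathbb E\psi(g_s)$. For large $c$, the function $f=c+y/\lambda$ lies in $\mathcal F$. By (6), the expression in braces in (4) is then at least $\Lambda(y)$. Taking the supremum over $s$ proves (4).

Similarly, if $g_s\ne0$, approximate $g_s/\|g_s\|_2$ in $L^2$ by bounded Lipschitz $y$ with $\|y\|_2\le1$, and take $f=c+y$. Then $\mathcal E^*(f)\ge\mathbb E[yg_s]$, which approaches $\|g_s\|_2$. Together with (12), this shows that the supremum in (5) equals $\sqrt v$, and (5) follows. The last claim follows from (5) and the sentence after (12). ∎

### B.3 Proof of Corollary 7

Let $m(U)=\mathbb E[Y|U]$. Since $Y\perp\!\!\!\perp Z\mid U$, we have $\mathbb E[Y|Z]=\mathbb E[m(U)|Z]$. Once the target is written in this form, the proofs of Lemma 4 and Theorems 2 and 5 use only integrability and $W\perp\!\!\!\perp Z\mid U$. They therefore apply with the proxies exchanged.

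For the final claim, let $h^\circ(w)$ be the midpoint of the range of $u\mapsto\mathbb E[Y|U=u,W=w]$ over the support of $U$. Then $|\mathbb E[Y|U,W]-h^\circ(W)|\le CR$. Thus $h^\circ$ is integrable and $r=m-\mathbb E[h^\circ|U]$ satisfies $|r|\le CR$. ∎

## C Proof of Theorem 5

**Comparison with conditional information** Take $K=P_{W|Z}$. Convexity of KL gives $\delta\le\mathbb E\,\mathrm{KL}(P_{W|U}\|P_{W|Z})=I(U;W|Z)$. Constant choices of $V$ and $T$ give $0\le\Delta\le S$. Finally,

$$I(V;W|T)-I(V;Z|T)\le I(V;W|Z,T)\le I(V,T;W|Z)\le I(U;W|Z).$$

Now fix $s\in\mathcal N$, write $g=g_s$, and assume without loss of generality that $g\ne0$.

**The deficiency** For a kernel $K$, put $\bar s(Z)=\int s(w)K(dw|Z)$ and $\bar g(U)=\mathbb E[\bar s(Z)|U]$. Pass both laws in the definition of $\delta$ through the channel that outputs a sign with mean $s(w)$. By data processing and (10), their expected divergence is at least

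$$\mathbb E\,d(g\|\bar g)\ge\mathbb E\psi(g)-\mathbb E[g\bar g].$$

The last term is $\mathbb E[g(U)\bar s(Z)]=0$. Hence $J\le\delta$, and $v\le2\delta$ by (12).

**The wiretap rate** Let $V$ be a sign generated from $U$ with conditional mean $g(U)$. Since $\mathbb E[g|Z]=0$, it is uniform and independent of $Z$. The mean of $Vs(W)$ is $\mathbb Eg^2$ under the joint law and zero under the product of the marginals. Pinsker's inequality gives

$$\Delta\ge I(V;W)\ge(\mathbb Eg^2)^2/2.$$

Hence $v\le(2\Delta)^{1/2}$.

**The key rate** Given $U$, let $T=1$ with probability $|g(U)|$ and $T=0$ otherwise. Put $V=\operatorname{sign}g(U)$ if $T=1$, and $V=1$ if $T=0$. Let $\ell=P(T=1)=\mathbb E|g|$.

We have $\mathbb E[VT|Z]=\mathbb E[g|Z]=0$. Given $T=1$, the sign $V$ is therefore uniform and independent of $Z$, while $\mathbb E[Vs(W)|T=1]=\mathbb Eg^2/\ell$. The event $T=0$ contributes no information. Pinsker's inequality and $\ell\le(\mathbb Eg^2)^{1/2}$ give

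$$S\ge\frac\ell2\Big(\frac{\mathbb Eg^2}{\ell}\Big)^2\ge\frac{(\mathbb Eg^2)^{3/2}}2.$$

Hence $v\le(2S)^{2/3}$.

Substituting these three bounds into (12) proves (7). If any of $\delta,S,\Delta$ vanishes, then $v=0$ and $\mathcal E^*=0$. ∎

## D Proof of Theorem 6

### D.1 The construction

For $0<\varepsilon<1/4$, let $\theta=\varepsilon^{3/2}$ and define $\eta$ by $\eta=(1-\eta)\theta\varepsilon$. Let $W$ be a sign and $Z\in\{-1,0,1\}$, independent given $U$, with the following laws.

| Value of $U$ | Probability of each | $\mathbb E[W\mid U]$ | $Z$ given $U$ |
|---|---|---|---|
| $\pm1$ | $(1-\eta)/2$ | $\pm\varepsilon$ | $\pm1$ with probability $\theta$, otherwise $0$ |
| $\pm\frac12$ | $\eta/2$ | $\pm1$ | $\mp1$ |

Take $f(U)=3+U$, so that $C=R=1$ and $\sigma_f\le1$. Appendix B.2 turns this into a proximal model.

The rare values $\pm\frac12$ exactly cancel the dependence between the proxies:

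$$\mathbb E[W\,\mathbb I(Z=1)]=\tfrac12\big((1-\eta)\theta\varepsilon-\eta\big)=0.$$

By symmetry $\mathbb E[W|Z]=0$, so $s(w)=w$ belongs to $\mathcal N$. Lemma 4 gives

$$\mathcal E^*\ge\mathbb E[UW]=(1-\eta)\varepsilon+\eta/2\ge\varepsilon.\tag{13}$$

For a law $\pi$ on the four values of $U$, let $t_\pi=\pi(\frac12)+\pi(-\frac12)$. Let $\Delta(\pi)$ be the value of $\Delta$ when $U\sim\pi$ and the conditional laws of the proxies are unchanged.

**Lemma 11** *As $\varepsilon\to0$, uniformly in $\pi$,*

$$\Delta(\pi)\le(1+o(1))\,\frac{\varepsilon^2}2\,\min\{1,t_\pi/\theta\}^2.$$

We first deduce the theorem. Since $\eta/\theta\le\varepsilon$, the lemma gives $\Delta\le(1+o(1))\varepsilon^4/2$.

For $S$, apply the lemma to the conditional law $\pi_T$ of $U$ given $T$. Using $\min\{1,y\}^2\le y$ and $\mathbb E\,t_{\pi_T}=\eta$, we get $S\le(1+o(1))\varepsilon^3/2$.

For $\delta$, the constant kernel $K=P_W$ and the bound $\eta\le\varepsilon^{5/2}$ give

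$$\delta\le(1-\eta)\psi(\varepsilon)+\eta\log2=(1+o(1))\varepsilon^2/2.$$

Thus each of $(2\delta)^{1/2}$, $(2S)^{1/3}$ and $(2\Delta)^{1/4}$ is at most $(1+o(1))\varepsilon$. By (7) and (13), each is at least $\mathcal E^*\ge\varepsilon$. ∎

### D.2 Proof of Lemma 11

**Step 1: a bound for every $\pi$.** Put $\xi=(\varepsilon+\theta)/(1-\theta)<1$. Let $B$ be a sign, independent of $(V,Z)$ given $U$, with mean $\pm\xi$ at $U=\pm1$ and mean $0$ otherwise. Define $\tilde W=B$ if $Z=0$, and $\tilde W=-Z$ otherwise.

Since $(1-\theta)\xi-\theta=\varepsilon$, the variables $\tilde W$ and $W$ have the same law given $U$. Hence

$$I(V;W)-I(V;Z)\le I(V;B|Z)\le\log2-H(B|U)\le\psi(\xi)=(1+o(1))\varepsilon^2/2.$$

This settles the case $t_\pi\ge\theta$. From now on assume $t_\pi<\theta$.

**Step 2: the shift in the mean of $W$.** For any law $\nu$ of $U$, put $b_\nu=\nu(1)-\nu(-1)$ and $c_\nu=\nu(\frac12)-\nu(-\frac12)$. Under $\nu$, the means of $Z$ and $W$ and the probability of $Z\ne0$ are

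$$z_\nu=\theta b_\nu-c_\nu,\qquad w_\nu=(\varepsilon+\theta)b_\nu-z_\nu,\qquad\rho_\nu=\theta+(1-\theta)t_\nu.$$

In particular, $|z_\pi|\le\rho_\pi\le2\theta$. Write $\nu_Z$ for the law of $Z$ under $\nu$, and set

$$L=\sum_{z=\pm1}|\nu_Z(z)-\pi_Z(z)|,\qquad G=\mathrm{KL}(\nu_Z\|\pi_Z).$$

Both $|z_\nu-z_\pi|$ and $|\rho_\nu-\rho_\pi|$ are at most $L$. Thus $|c_\nu|\le t_\nu\le t_\pi+2L$, and

$$|b_\nu-z_\pi/\theta|=|z_\nu-z_\pi+c_\nu|/\theta\le(t_\pi+3L)/\theta.$$

Let $b_0$ be the point of $[-1,1]$ nearest to $z_\pi/\theta$, and put $w_0=(\varepsilon+\theta)b_0-z_\pi$. This number does not depend on $\nu$, and $|w_0|\le\varepsilon+3\theta$. Since $|b_\nu-b_0|\le\min\{2,(t_\pi+3L)/\theta\}$,

$$|w_\nu-w_0|\le\alpha+\beta,\qquad\alpha=(\varepsilon+\theta)\frac{t_\pi}\theta,\qquad\beta=3(\varepsilon+\theta)\min\{1,L/\theta\}+L.$$

**Step 3: bounding $\beta$ by $G$.** We use $\mathrm{KL}(P\|Q)\ge\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, followed by Cauchy–Schwarz:

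$$G\ge\sum_{z=\pm1}\frac{(\nu_Z(z)-\pi_Z(z))^2}{2(\nu_Z(z)+\pi_Z(z))}\ge\frac{L^2}{2(\rho_\nu+\rho_\pi)}\ge\frac{L^2}{8\theta+2L}.$$

Considering $L\le\theta$ and $L>\theta$ separately gives $\min\{1,L/\theta\}^2\le10G/\theta$. Therefore

$$\beta^2\le\Big(\frac{180(\varepsilon+\theta)^2}\theta+16\theta+4L\Big)G=(o(1)+4L)\,G.\tag{14}$$

**Step 4: a pointwise inequality.** Fix $\kappa\in(0,1)$. We claim that, for all $\varepsilon$ below a threshold depending only on $\kappa$,

$$d(w_\nu\|w_0)\le G+(1+\kappa)^3\alpha^2/2\qquad\text{for every }\nu.\tag{15}$$

*Case 1: $\beta\le\kappa\alpha$.* Since $\alpha\le\varepsilon+\theta$, both $w_\nu$ and $w_0$ are $O(\varepsilon)$. The second derivative of $d(t\|w_0)$ in $t$ is $1/(1-t^2)$. Taylor's theorem gives $d(w_\nu\|w_0)\le(1+\kappa)(\alpha+\beta)^2/2$, which implies (15).

*Case 2: $\beta>\kappa\alpha$ and $L\le\kappa^2/64$.* Here $|w_\nu-w_0|\le2\beta/\kappa$. Bounding KL by the $\chi^2$ divergence and using (14),

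$$d(w_\nu\|w_0)\le\frac{(w_\nu-w_0)^2}{1-w_0^2}\le\frac{8\beta^2}{\kappa^2}\le\Big(o(1)+\frac12\Big)G\le G.$$

*Case 3: $L>\kappa^2/64$.* Here $\rho_\nu\ge L-\rho_\pi\ge\kappa^2/128$. Data processing through the event $Z\ne0$ gives $G\ge\rho_\nu\log\frac1{2\theta}-\log2\ge1$. On the other hand, $d(w_\nu\|w_0)\le\log\frac2{1-|w_0|}\le1$.

**Step 5: averaging.** Let $\nu$ be the conditional law of $U$ given $V$. Then $\mathbb EG=I(V;Z)$, and

$$\mathbb E\,d(w_\nu\|w_0)=I(V;W)+d(w_\pi\|w_0)\ge I(V;W).$$

Averaging (15) gives $\Delta(\pi)\le(1+\kappa)^3\alpha^2/2$. Since $\kappa$ is arbitrary and $\theta=o(\varepsilon)$, the lemma follows. ∎

## E Proof of Proposition 8

Let $s\in\mathcal N$. The identity $\mathbb E[g_s|Z]=0$ says that $g_s$ is orthogonal in $L^2[0,1]$ to $u^j(1-u)^{n-j}$ for $0\le j\le n$. These functions span the polynomials of degree at most $n$. Hence $\|g_s\|_2\le\|g_s-Q\|_2$, where $Q$ is the degree-$n$ Taylor polynomial of $g_s$ at $1/2$.

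Let $\zeta\sim N(0,1)$, and let $\mathrm{He}_j$ be the Hermite polynomials, for which $\mathbb E\,\mathrm{He}_j(\zeta)^2=j!$. Differentiating the Gaussian density gives $g_s^{(j)}(u)=\mathbb E[s(u+\zeta)\mathrm{He}_j(\zeta)]$, so $|g_s^{(j)}|\le\sqrt{j!}$. The Taylor remainder on $[0,1]$ is therefore at most $2^{-(n+1)}/\sqrt{(n+1)!}$. The first claim now follows from (12).

For the second claim, let $\Phi$ be the standard normal distribution function, so that $P(W>0|U)=\Phi(U)$. On $[0,1]$ we have $(\Phi')^2\ge1/(2\pi e)$. The Beta posterior gives $\mathbb E\operatorname{Var}(U|Z)=1/(6(n+2))$. By Pinsker's inequality,

$$I(U;W|Z)\ge2\,\mathbb E\operatorname{Var}(\Phi(U)|Z)\ge\frac{\mathbb E\operatorname{Var}(U|Z)}{\pi e}\ge\frac1{52(n+2)}.\qquad∎$$

## F Bridge Specification Details

### F.1 Proof of Theorem 9

Define $\Gamma:L^2(P_Z)\to L^2(P_U)$ by $\Gamma q=\mathbb E[q|U]$. Its adjoint is conditional expectation given $Z$. With $r_k=f-\Gamma q_k$, we have $\|r_0\|_2=\sigma_f$ and

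$$r_k=(\mathrm{Id}-\Gamma\Gamma^*)^kr_0,\qquad q_k-q_0=\Gamma^*\sum_{j<k}(\mathrm{Id}-\Gamma\Gamma^*)^jr_0.$$

The self-adjoint operator $\Gamma\Gamma^*$ has spectrum in $[0,1]$. On this interval, $t(1-t)^{2k}\le1/(2k)$ and $t\big(\sum_{j<k}(1-t)^j\big)^2\le k$. The spectral theorem gives the usual Landweber estimates

$$\|r_k\|_2\le\sigma_f,\qquad\|\Gamma^*r_k\|_2\le\sigma_f(2k)^{-1/2},\qquad\|q_k-q_0\|_2^2\le k\sigma_f^2.$$

Take any $|s|\le1$ and any kernel $K$, with $\bar s$ as in Appendix C. Conditional independence gives

$$\mathbb E[(f(U)-q_k(Z))s(W)]=\mathbb E[r_kg_s]=\mathbb E[r_k(g_s-\Gamma\bar s)]+\mathbb E[(\Gamma^*r_k)\bar s].$$

By Pinsker's inequality, $\|g_s-\Gamma\bar s\|_2^2$ is at most twice the expected divergence in the definition of $\delta$. Applying Cauchy–Schwarz and taking the infimum over $K$ bounds the display by $\sigma_f(\sqrt{2\delta}+(2k)^{-1/2})$. Its supremum over $s$ is $\mathcal E(q_k)$.

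Since $Y\perp\!\!\!\perp Z\mid U$, the same argument applies with $Y$ in place of $W$ and $s(Y)=\pm Y$. Latent ignorability gives $\mathbb E_xY(a)=\mathbb E_x[\mathbb I(A=a)f(U)Y]$. The bias therefore equals $p(A=a|x)\,\mathbb E[(q_k(Z)-f(U))Y]$, and the last claim follows. ∎

### F.2 Proof of Theorem 10

Let $\mathcal N_+$ be the set of $s$ in the definition of $J_+$, and write $g_s^+=\max\{g_s,0\}$. For $s\in\mathcal N_+$, data processing gives

$$I(U;W|Z)\ge\mathbb E\,d\big(g_s(U)\,\|\,\mathbb E[s|Z]\big).$$

The integrand is nonnegative. Where $g_s>0$, it is at least $\psi(g_s)$ by (10), because $\mathbb E[s|Z]\le0$. Hence $J_+\le I(U;W|Z)$.

Apply (11) with $F=\mathbb E[f-1|W]$ and the cone $\{\mathbb E[q|W]:q\ge0\text{ bounded}\}$. This gives

$$\mathcal E_+^*=\sup_{s\in\mathcal N_+}\mathbb E[(f-1)g_s].$$

Since $(f-1)g_s\le(f-1)g_s^+$, inequality (9) proves the upper bound.

For minimality, fix $s\in\mathcal N_+$ and put $y_N=\min\{\operatorname{artanh}g_s^+,N\}$. By Appendix B.2, $f=1+(y_N+1/N)/\lambda$ is a valid inverse propensity. Since $y_Ng_s=y_Ng_s^+$ and $\log\cosh$ is $1$-Lipschitz,

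$$\lambda\mathcal E_+^*-\mathbb E\log\cosh(\lambda(f-1))\ge\mathbb E[y_Ng_s^+-\log\cosh y_N]-2/N.$$

The right side converges to $\mathbb E\psi(g_s^+)$ as $N\to\infty$. Taking the supremum over $s$ shows that no constant below $J_+$ is valid. ∎
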